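# On the Connectivity Needed for Registration-Based Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when overlapping patches of a network in $\mathbb R^d$, each known in its own coordinate system, can be assembled in only one way. Sanyal, Jaiswal and Chaudhury proved that the correspondence graph must be quasi $(d+1)$-connected, and conjectured the converse. For generic networks, the connectivity that guarantees uniqueness has since been found to be $3$ in the plane and $5$ in space. We determine it in every dimension $d\ge2$. First, we prove that quasi $(2d-1)$-connectivity guarantees uniqueness, and that $2d-1$ cannot be lowered. This follows from a more general condition on partitions of the patches, whose two-part case is exactly the known necessary condition. Second, we show that the corresponding threshold for exactness of the semidefinite relaxation of registration is $2d+2$.

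**Index Terms:** sensor networks, registration, global rigidity, connectivity, scene analysis, semidefinite programming.

## I. Introduction

In a wireless sensor network, a few nodes (the anchors) know their positions, and the others have to be located from short-range distance measurements. Large networks are often handled by divide and conquer. The nodes are covered by overlapping *patches*, each patch is localized up to a rigid transform, and the patches are then *registered* in one coordinate system [1], [2]. This can succeed only if the overlaps determine the registration. The configuration of patches is then called *rigid*.

Sanyal, Jaiswal and Chaudhury [1] measured overlap by *quasi connectivity*, which counts node-disjoint paths between patches and can be computed by maximum flow. Their main theorem says that a rigid configuration in $\mathbb R^d$ is quasi $(d+1)$-connected. They asked whether this is sufficient, and how rigidity bears on the tightness of their semidefinite relaxation.

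### A. Conditions for Uniqueness

An early sufficient condition is *lateration* [2]: the patches can be ordered so that each shares $d+1$ nodes with the union of its predecessors. For generic positions, Singh and Chaudhury [3] identified rigidity with global rigidity of the *body graph*, in which two nodes are adjacent if they share a patch. The latter has a randomized algebraic test [4]. They proved the generic form of the conjecture for $d=2$ and disproved it for $d\geq3$. Recently, Jackson, Jordán and Villányi [5, Theorem 8.15] showed that a $5$-connected graph whose edges all lie in copies of $K_5$ is globally rigid in $\mathbb R^3$. Thus quasi $5$-connectivity suffices when $d=3$.

For general $d$, Villányi's theorem [6] shows that quasi $d(d+1)$-connectivity suffices. A better bound, $2d+2$, follows from Whiteley's theorem on scenes [7], which yields the stronger property of affine rigidity [8]. We recall the deduction in Section IV. To our knowledge, the exact threshold was not known for any $d\ge4$.

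### B. Contributions

For generic positions and all $d\geq 2$, we prove the following.

(i) Quasi $(2d-1)$-connectivity implies rigidity, and quasi $(2d-2)$-connectivity does not. The sufficiency theorems of [3] and [5] quoted above are the cases $d=2$ and $d=3$. Our proof uses neither.

(ii) Rigidity already follows from a weaker condition on partitions of the patches, which also covers all laterated configurations.

(iii) The bound $2d+2$ is optimal for exactness of the semidefinite relaxation. In particular, (i) cannot be reached through affine or universal rigidity in $\mathbb R^d$.

### C. Organization

Section II states the problem and the main theorem. Section III derives it from the partition condition. Section IV treats the relaxation, and Section V gives the examples that prove optimality. The partition condition is proved in Section VII.

## II. The Rigidity Problem

Fix $d\geq2$. A *configuration* consists of a finite set $\mathcal N$ of nodes, their true positions $p_k\in\mathbb R^d$, and patches $\mathcal C_1,\dots,\mathcal C_M$ that cover $\mathcal N$, where $M\geq2$. The anchors, if any, form one of the patches.

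**Assumption II.1 (Genericity).** Every patch has at least $d+1$ nodes, and the coordinates of the points $p_k$ are algebraically independent over $\mathbb Q$.

The second requirement holds for almost all positions. Example 3 shows that general position cannot replace it.

The local coordinates of a patch differ from the true ones by a rigid transform. Absorbing that transform into the unknowns, as in [1], gives the following problem.

**Problem II.2 (Registration).** Find points $x_k\in\mathbb R^d$ and rigid transforms $T_i=(O_i,t_i)$ such that
$$
x_k=O_ip_k+t_i\quad(k\in\mathcal C_i),\qquad O_i^\top O_i=I_d. \tag{1}
$$

**Definition II.3 (Rigidity).** The configuration is *rigid* if $T_1=\dots=T_M$ in every solution of (1).

Since each patch affinely spans $\mathbb R^d$, this says that $(x_k)$ is unique up to a rigid transform. Any solution can be moved so that it fixes the anchors, so they need no separate treatment.

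**Definition II.4 (Quasi connectivity).** The *correspondence graph* $\Gamma$ is the bipartite graph joining each patch to its nodes. It is *quasi $\kappa$-connected* if any two patches are joined by at least $\kappa$ paths, no two of which share a node of $\mathcal N$.

By Menger's theorem, this holds if and only if, whenever the patches are split into two nonempty groups, the unions of the two groups share at least $\kappa$ nodes. We use this form throughout.

**Theorem II.5 (Sharp sufficient condition).** *Under Assumption II.1, if $\Gamma$ is quasi $(2d-1)$-connected, then the configuration is rigid. For every $d\ge2$, the statement is false with $2d-2$ in place of $2d-1$.*

The hypothesis can be checked with the flow test of [1], by changing the target value from $d+1$ to $2d-1$.

The theorem also has a form for graphs. Recall that a graph is *globally rigid* in $\mathbb R^d$ if every generic placement of its vertices is determined up to congruence by the edge lengths.

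**Corollary II.6.** *A $(2d-1)$-connected graph in which every edge lies in a copy of $K_{2d-1}$ is globally rigid in $\mathbb R^d$.*

*Proof.* Take the copies of $K_{2d-1}$ as patches. Suppose that a split has unions $X,Y$ with $|X\cap Y|<2d-1$. Then $X\setminus Y$ and $Y\setminus X$ are nonempty and no edge joins them, contrary to the connectivity. So Theorem II.5 applies. A placement with the same edge lengths as $p$ is congruent to $p$ on each patch. It therefore solves (1), and is congruent to $p$. ∎

## III. Partitioning

Quasi connectivity concerns splits into two groups. We now allow any number of groups.

**Definition III.1 (Overlap).** Let $\mathcal X=(X_1,\dots,X_m)$ be a family of sets of nodes, and let $r_k$ be the number of indices $i$ with $k\in X_i$. Node $k$ is *shared* if $r_k\ge2$. The *overlap* of $\mathcal X$ is
$$
\operatorname{ov}(\mathcal X)=\sum_i|X_i|-\Big|\bigcup_iX_i\Big|=\sum_{k\text{ shared}}(r_k-1).
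$$
A *coarsening* of $\mathcal X$ is obtained by partitioning its indices into at least two nonempty groups and taking the union of the sets in each group.

Groups may be singletons. A coarsening of a coarsening is again a coarsening. The next count is the one used by Lovász and Yemini [9].

**Proposition III.2.** *If $\Gamma$ is quasi $\kappa$-connected and $\mathcal X$ is a coarsening of the patches with $m$ sets, then*
$$
\sum_{k\text{ shared}}r_k\ge\kappa m\qquad\text{and}\qquad \operatorname{ov}(\mathcal X)\ge \kappa m/2 .
$$

*Proof.* Splitting one group from the rest shows that each $X_i$ has at least $\kappa$ shared nodes. This gives the first inequality. The second follows because $r_k-1\ge r_k/2$ for shared nodes. ∎

**Theorem III.3 (Partition condition).** *Under Assumption II.1, suppose that every coarsening $\mathcal X=(X_1,\dots,X_m)$ of the patches satisfies*
$$
\operatorname{ov}(\mathcal X)\ \ge\ \big(d-\tfrac12\big)(m-1)+\min(m,d)-1. \tag{2}
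$$
*Then the configuration is rigid.*

The proof is in Section VII. For $m=2$, inequality (2) says that $|X_1\cap X_2|\ge d+1$, which is the necessary condition of [1]. Laterated configurations also satisfy (2): ordering the groups by their first patch gives $\operatorname{ov}(\mathcal X)\ge(d+1)(m-1)$.

*Proof of Theorem II.5.* With $\kappa=2d-1$, Proposition III.2 gives
$$
\operatorname{ov}(\mathcal X)\ge\big(d-\tfrac12\big)m>\big(d-\tfrac12\big)(m-1)+d-1 .
$$
So (2) holds. Optimality is shown in Example 1. ∎

## IV. Registration

In [1], [2], the transforms are computed from the relaxation
$$
\min_{G\succeq0}\ \operatorname{Trace}(CG)\quad\text{subject to}\quad [G]_{ii}=I_d\quad(1\le i\le M), \tag{3}
$$
where $[G]_{ij}$ denotes a $d\times d$ block. We need only the following property of the data matrix $C$. Every feasible $G$ factors as $[G]_{ij}=O_i^\top O_j$, with $O_i\in\mathbb R^{s\times d}$ for some $s\geq d$. Then $\operatorname{Trace}(CG)$ is the least-squares registration error of these $O_i$, minimized over points and translations in $\mathbb R^s$.

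For noiseless data, the minimizers of (3) therefore correspond to the solutions of (1) with $x_k,t_i\in\mathbb R^s$ and $s$ arbitrary. The ground truth corresponds to $O_1=\dots=O_M$. We call the relaxation *exact* if this is its only minimizer.

**Theorem IV.1 (Threshold for the relaxation).** *Under Assumption II.1, if $\Gamma$ is quasi $(2d+2)$-connected, then (3) is exact. For every $d\geq2$, there is a quasi $(2d+1)$-connected configuration satisfying Assumption II.1 for which (3) has a minimizer of rank greater than $d$.*

The first assertion is a consequence of [7]. The new part is the second.

*Proof.* Take a solution in $\mathbb R^s$ whose $O_i$ are not all equal. Some coordinate of the maps $y\mapsto O_iy+t_i$ gives affine functions that are not all equal and that agree on shared nodes. Merge the patches that have the same function. By Whiteley's bound (Proposition VII.2 below), the resulting coarsening, with $m$ sets, has overlap less than $(d+1)(m-1)$. This contradicts Proposition III.2 with $\kappa=2d+2$.

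Example 2 gives a generic quasi $(2d+1)$-connected configuration with a minimizer other than the ground truth. That configuration is rigid by Theorem II.5, so this minimizer cannot have rank $d$. ∎

## V. Examples

**Example 1 (Quasi $(2d-2)$-connected but not rigid).** We use a ring of hinged bodies, as was done for $d=3$ in [3], [10]. Let $M>d(d+1)/2$. Take disjoint sets $H_1,\dots,H_M$ of $d-1$ nodes each, with indices modulo $M$. Let $\mathcal C_i$ consist of $H_i\cup H_{i+1}$ and one node of its own, and place all nodes generically. Each patch has $2d-1\ge d+1$ nodes. Every split cuts the ring at least twice, so $\Gamma$ is quasi $(2d-2)$-connected.

Let $\xi_i$ be a nonzero infinitesimal rotation about the affine span of $H_i$, which has codimension two. Infinitesimal isometries form a space of dimension $d(d+1)/2$. Hence $\sum_ic_i\xi_i=0$ for some $c\ne0$. Give $\mathcal C_i$ the velocity field $\sum_{j\le i}c_j\xi_j$. These fields agree on shared nodes and are not all equal, so they define a nontrivial infinitesimal flex of the body graph.

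By the theorem of Asimow and Roth [11], a generic framework with such a flex has a noncongruent placement with the same edge lengths. Hence the configuration is not rigid.

**Example 2 (Quasi $(2d+1)$-connected but not exact).** Let $n=2d+2$. Index the patches by $a=(a_0,\dots,a_d)\in\mathbb Z_n^{d+1}$, and let $e_0,\dots,e_d$ be the unit vectors. Call $L(a,j)=a+\mathbb Z_ne_j$ the *line* through $a$ in direction $j$.

For each pair $(a,j)$ with $a_0+\dots+a_d\not\equiv2j\pmod n$, create a node $k(a,j)$ that belongs to $\mathcal C_a$ and $\mathcal C_{a+e_j}$ only. Exactly one link is omitted on each line, so the nodes on a line join its patches in a path. Exactly one link is omitted at each $a$, so each patch has $2d+1$ nodes.

*Connectivity.* Colour the patches black and white, using both colours, and suppose that at most $2d$ nodes lie in patches of both colours. Call a line *mixed* if it has both colours. There are at most $2d$ mixed lines.

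For each $j$, choose one of the $n$ disjoint slices $\{a:a_j=c\}$ that contains no mixed line. Each chosen slice has a single colour, and any two of them intersect. So they all have the same colour, say white. A line in direction $j$ meets the $j$th chosen slice, and hence every unmixed line is white.

It follows that all $d+1$ lines through a black patch are mixed. Two patches lie on at least $2d+1$ lines in total, so there is only one black patch. But its $2d+1$ nodes all lie in white patches too, a contradiction. Thus $\Gamma$ is quasi $(2d+1)$-connected.

*A special position.* Let $\zeta_0,\dots,\zeta_d\in\mathbb R^d$ be the vertices of a regular simplex of side $\sqrt2$, and put $p^0_{k(a,j)}=\zeta_j$. Let $\mathbb R^s$ have an orthonormal basis $(\varepsilon_L)$ indexed by the lines. Define isometric affine embeddings $T_a^0:\mathbb R^d\to\mathbb R^s$ by
$$
T_a^0(\zeta_j)=\varepsilon_{L(a,j)}\qquad(0\le j\le d).
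$$
Their linear parts are not all equal. For a tuple $T$ of isometric affine embeddings, set
$$
\Phi(T,p)=\big(T_{a+e_j}(p_k)-T_a(p_k)\big)_{k=k(a,j)} .
$$
The zeros of $\Phi$ are the solutions of (1) in $\mathbb R^s$, and $\Phi(T^0,p^0)=0$.

*Perturbation.* We show that the derivative of $\Phi$ in $T$ is onto at $(T^0,p^0)$. A tangent vector at $T^0$ is a choice of velocities $v_{a,j}\in\mathbb R^s$ for the points $T_a^0(\zeta_j)$ such that
$$
(v_{a,j}-v_{a,j'})^\top(\varepsilon_{L(a,j)}-\varepsilon_{L(a,j')})=0\qquad(j\ne j'). \tag{4}
$$
Its image has entry $v_{a+e_j,j}-v_{a,j}$ at node $k(a,j)$.

Prescribe these entries arbitrarily. Since each line is a path, there are vectors $c_{a,j}$ with the prescribed differences. For distinct lines $L=L(a,j)$ and $L'=L(a,j')$, put
$$
\gamma_{LL'}=(c_{a,j}-c_{a,j'})^\top(\varepsilon_L-\varepsilon_{L'}).
$$
This is symmetric in $L,L'$, and it is well defined because two lines meet at most once. Let $u_L=\frac12\sum_{L'}\gamma_{LL'}\varepsilon_{L'}$, summed over the other lines that meet $L$. Then
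$$
(u_L-u_{L'})^\top(\varepsilon_L-\varepsilon_{L'})=-\gamma_{LL'}.
$$
So the velocities $v_{a,j}=c_{a,j}+u_{L(a,j)}$ satisfy (4) and have the prescribed differences.

By the implicit function theorem, every $p$ near $p^0$ admits a solution $T$ near $T^0$, whose linear parts are still not all equal. Generic positions are dense, so we may choose $p$ generic. Then (3) is not exact.

**Example 3 (General position is not enough).** The conjecture in [1] assumes only general position. In that form it fails even in the plane, at every connectivity, by the standard flex of a Cartesian product.

Let $\kappa\ge3$, and place node $(i,j)$ at $a_i+b_j$, where $a_1,\dots,a_\kappa,b_1,\dots,b_\kappa\in\mathbb R^2$ are generic. No three nodes are collinear, since they form a generic linear image of distinct vertices of a cube. Take the rows and columns as patches. Then $\Gamma$ is quasi $\kappa$-connected, because $K_{\kappa,\kappa}$ is $\kappa$-edge-connected. For any rotation $R\neq I_2$, the points $a_i+Rb_j$ solve (1), with linear part $R$ on the rows and $I_2$ on the columns.

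## VI. Conclusion

For generic networks in $\mathbb R^d$, quasi connectivity $d+1$ is necessary for rigidity [1]. We showed that $2d-1$ is the least value that guarantees rigidity, and that $2d+2$ is the least value that guarantees exactness of the relaxation. At the three values $2d-1$, $2d$ and $2d+1$, the registration is always unique, but (3) is not guaranteed to identify it. We do not know whether another efficient method recovers it throughout this range. Our results concern exact data, and stability under noise remains to be studied.

## VII. Supplementary: Proof of Theorem III.3

The main step is Proposition VII.3. It treats an infinitesimal motion two coordinates at a time, so that a patch has only $2d-1$ parameters instead of $d(d+1)/2$. We then pass from infinitesimal motions to arbitrary solutions of (1) by deleting a suitable node.

### A. Preliminaries

A *derivation* is an additive map $\delta:\mathbb R\to\mathbb R$ with $\delta(ab)=a\,\delta b+b\,\delta a$. It vanishes on $\mathbb Q$, and we apply it to matrices entrywise. On finitely many algebraically independent numbers, a derivation can take any prescribed real values. Indeed, one prescribes it on a transcendence basis containing them, and derivations extend through algebraic extensions in characteristic zero [12, Ch. VIII, §5].

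If $B\xi=0$ and $\omega^\top B=0$, then applying $\delta$ to the first equation gives
$$
\omega^\top(\delta B)\,\xi=0. \tag{5}
$$

Let $\mathcal X=(X_1,\dots,X_m)$ be a family of sets of nodes. An *array* assigns a scalar or vector $\omega_{ik}$ to each pair with $k\in X_i$. It is *balanced* if $\sum_i\omega_{ik}=0$ for every $k$. Note that a balanced array supported on pairwise disjoint sets $X_i$ is zero.

**Proposition VII.1 (Splitting).** *Let $s_1,\dots,s_m\in\mathbb R$, and let $W$ be a linear space of arrays that is closed under $(\omega_{ik})\mapsto(s_i\omega_{ik})$. If $\omega\in W$, then its restriction to any level set $\{i:s_i=s\}$, extended by zero, lies in $W$.*

*Proof.* The space is closed under multiplication by $h(s_i)$ for every polynomial $h$. Choose $h$ to be $1$ at $s$ and $0$ at the other values. ∎

Given points $y_k\in\mathbb R^t$, with $t\ge0$, consider the linear system
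$$
f_i(y_k)=u_k\qquad(k\in X_i). \tag{6}
$$
The unknowns are affine functions $f_i$ on $\mathbb R^t$ and scalars $u_k$ for $k\in\bigcup X_i$. We call its left null vectors *dependencies*. They are the balanced scalar arrays with
$$
\sum_{k\in X_i}\omega_{ik}=0,\qquad\sum_{k\in X_i}\omega_{ik}y_k=0\qquad(1\le i\le m).
$$
If there is no nonzero dependency, the solution space of (6) has dimension
$$
(t+1)m-\operatorname{ov}(\mathcal X). \tag{7}
$$

The next statement is a form of Whiteley's theorem [7]. We include a short proof.

**Proposition VII.2 (Scenes).** *Suppose that the $y_k\in\mathbb R^t$ are generic and that (6) has a solution with pairwise distinct $f_i$. Then there is no nonzero dependency. If $m\ge2$, then $\operatorname{ov}(\mathcal X)<(t+1)(m-1)$.*

*Proof.* Let $g_i$ be the gradient of $f_i$, and let $\omega$ be a dependency. By (5),
$$
\sum_{i,k}\omega_{ik}\,g_i^\top\delta y_k=0.
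$$
The $\delta y_k$ are arbitrary, so $\sum_i\omega_{ik}g_i=0$ for each $k$.

Choose $c\in\mathbb R^t$ such that the numbers $s_i=c^\top g_i$ distinguish distinct gradients. Then $(s_i\omega_{ik})$ is balanced, and hence is again a dependency. Two functions in the same level set differ by a nonzero constant, so their sets $X_i$ are disjoint. Proposition VII.1 now gives $\omega=0$.

The solutions with all $f_i$ equal form a space of dimension $t+1$. If $m\geq2$, the given solution lies outside it. So (7) exceeds $t+1$. ∎

### B. Infinitesimal Motions

A *motion* of $\mathcal X$ is a solution of the linear system
$$
A_ip_k+b_i=u_k\qquad(k\in X_i), \tag{8}
$$
where the $A_i$ are skew-symmetric and $b_i,u_k\in\mathbb R^d$. It is *trivial* if all pairs $(A_i,b_i)$ are equal. From here on, $p$ is generic. For $d=2$, the next result follows from the rank formula of Lovász and Yemini [9].

**Proposition VII.3 (Two coordinates).** *If $\mathcal X$ has a nontrivial motion, then it has a coarsening $\mathcal Y=(Y_1,\dots,Y_n)$ with*
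$$
\operatorname{ov}(\mathcal Y)<\big(d-\tfrac12\big)(n-1).
$$

*Proof.* After permuting coordinates, we may assume that the first component of $x\mapsto A_ix+b_i$ is not the same for all $i$. Write $p_k=(z_k,w_k,y_k)$, with $z_k,w_k\in\mathbb R$ and $y_k\in\mathbb R^{d-2}$. By skew-symmetry, the first two rows of (8) have the form
$$
\theta_iw_k+\alpha_i(y_k)=\mu_k,\qquad-\theta_iz_k+\beta_i(y_k)=\nu_k, \tag{9}
$$
where $\theta_i\in\mathbb R$ and $\alpha_i,\beta_i$ are affine functions on $\mathbb R^{d-2}$.

Merge the sets that have the same triple $(\theta_i,\alpha_i,\beta_i)$. This gives a coarsening $\mathcal Y$ with $n\ge2$ sets, on which (9) holds with pairwise distinct triples.

Regard (9), for $k\in Y_i$, as a linear system in the triples and the numbers $\mu_k,\nu_k$. We claim that its equations are independent. A left null vector is a pair $(\omega,\omega')$ of dependencies for $(\mathcal Y,y)$ such that
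$$
\sum_{k\in Y_i}(\omega_{ik}w_k-\omega'_{ik}z_k)=0\qquad(1\le i\le n).
$$
Apply (5) to our solution, using a derivation with $\delta y_k=0$ for all $k$. We obtain
$$
\sum_k\Big(\sum_i\theta_i\omega_{ik}\Big)\delta w_k-\sum_k\Big(\sum_i\theta_i\omega'_{ik}\Big)\delta z_k=0 .
$$
The numbers $\delta w_k$ and $\delta z_k$ are arbitrary. Hence $(\theta_i\omega_{ik})$ and $(\theta_i\omega'_{ik})$ are balanced. The other conditions on a left null vector involve one index $i$ at a time, so these two arrays again form a left null vector.

Let $I$ be a level set of $\theta$. By Proposition VII.1, the restrictions of $\omega$ and $\omega'$ to $I$ are dependencies for the subfamily $(Y_i)_{i\in I}$. Since $\theta_i$ is constant on $I$, equation (9) shows that the $\alpha_i$ with $i\in I$ agree on common nodes, and so do the $\beta_i$.

The pairs $(\alpha_i,\beta_i)$ with $i\in I$ are distinct. So the functions $\alpha_i+c\beta_i$ with $i \in I$ are distinct for a suitable $c\in\mathbb R$. Proposition VII.2, with $t=d-2$, shows that this subfamily has no nonzero dependency. As $I$ was arbitrary, $\omega=\omega'=0$. This proves the claim.

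Each triple has $1+2(d-1)=2d-1$ parameters. The solution space of (9) therefore has dimension
$$
(2d-1)n-2\operatorname{ov}(\mathcal Y).
$$
It properly contains the $(2d-1)$-dimensional space of solutions with all triples equal. The inequality follows. ∎

### C. Solutions of the Registration Problem

A *stress* of $(\mathcal X,p)$ is a left null vector of (8). Explicitly, it is a balanced array $F_{ik}\in\mathbb R^d$ such that, for each $i$,
$$
\sum_{k\in X_i}F_{ik}=0\qquad\text{and}\qquad\sum_{k\in X_i}F_{ik}p_k^\top\ \text{ is symmetric}.
$$
In this subsection, suppose that points $x_k\in\mathbb R^d$ and rigid transforms $T_i=(O_i,t_i)$ satisfy
$$
x_k=O_ip_k+t_i\qquad(k\in X_i). \tag{10}
$$

The following is the version for patches of Connelly's theorem that a stress of a generic framework is a stress of every equivalent framework [13].

**Proposition VII.4 (Transfer of stresses).** *Every stress $F$ of $(\mathcal X,p)$ satisfies $\sum_iO_iF_{ik}=0$ for all $k$.*

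*Proof.* Let $H$ be a stress of $(\mathcal X,x)$. Applying a derivation to (10) gives
$$
\delta x_k=A_ix_k+b_i+O_i\,\delta p_k,
$$
where $A_i=(\delta O_i)O_i^\top$ is skew-symmetric and $b_i=\delta t_i-A_it_i$. Take the inner product with $H_{ik}$ and sum. Since $H$ is a stress, what remains is
$$
\sum_{i,k}H_{ik}^\top O_i\,\delta p_k=0.
$$
The $\delta p_k$ are arbitrary, so the array $(O_i^\top H_{ik})$ is balanced. Moreover, $\sum_kO_i^\top H_{ik}=0$, and
$$
\sum_kO_i^\top H_{ik}\,p_k^\top=O_i^\top\Big(\sum_kH_{ik}x_k^\top\Big)O_i
$$
is symmetric. Thus $H\mapsto(O_i^\top H_{ik})$ is an injective linear map from the stresses at $x$ to the stresses at $p$.

The matrix of (8) has its maximum rank at generic positions. So the stress space at $p$ has dimension at most that at $x$, and the map is onto. Hence $(O_iF_{ik})$ is a stress at $x$, and in particular it is balanced. ∎

**Proposition VII.5.** *If the $T_i$ in (10) are pairwise distinct, then $\operatorname{ov}(\mathcal X)\le d(m-1)$.*

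*Proof.* Choose nonzero $c,e\in\mathbb R^d$ such that the numbers $s_i=c^\top O_ie$ distinguish distinct matrices $O_i$. Let $y_k$ be the orthogonal projection of $p_k$ onto $e^\perp\cong\mathbb R^{d-1}$.

If $\omega$ is a dependency for $(\mathcal X,y)$, then each $\sum_k\omega_{ik}p_k$ is a multiple of $e$. So $F_{ik}=\omega_{ik}e$ is a stress. By Proposition VII.4, $(s_i\omega_{ik})$ is balanced, and hence is a dependency.

Two transforms in the same level set differ by a nonzero translation, so their sets $X_i$ are disjoint. Proposition VII.1 gives $\omega=0$. By (7), the solution space of (6) has dimension $dm-\operatorname{ov}(\mathcal X)$. This is at least $d$, because all the $f_i$ may be taken equal. ∎

The idea of using a node whose deletion preserves infinitesimal rigidity is due to Tanigawa [14]. Write $\mathcal X-\ell$ for the family obtained by deleting node $\ell$ from every set.

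**Proposition VII.6 (Deleting a node).** *If $\mathcal X-\ell$ has only trivial motions and $\ell\in X_i\cap X_j$, then $T_i=T_j$.*

*Proof.* We may assume $i\ne j$. Fix $f\in\mathbb R^d$. The linear functional
$$
f^\top\big[(A_ip_\ell+b_i)-(A_jp_\ell+b_j)\big]
$$
vanishes on all motions of $\mathcal X-\ell$. It is therefore a linear combination of the equations (8) with $k\ne\ell$. It is also the combination of equations $(i,\ell)$ and $(j,\ell)$ with coefficients $f$ and $-f$.

Subtracting the two expressions gives a stress of $(\mathcal X,p)$ with $F_{i\ell}=f$, $F_{j\ell}=-f$, and all other entries at $\ell$ zero. Proposition VII.4 gives $O_if=O_jf$. Since $f$ is arbitrary, $O_i=O_j$. Then (10) at node $\ell$ gives $t_i=t_j$. ∎

### D. Completion of the Proof

Suppose that (2) holds and that (1) has a solution whose transforms are not all equal. Merge the patches that have the same transform. We obtain a coarsening $\mathcal X$ with $m\ge2$ sets that satisfies (10) with pairwise distinct $T_i$.

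We first find a shared node $\ell$ of $\mathcal X$ with $r_\ell\le d$. The two-part case of (2) says that $\Gamma$ is quasi $(d+1)$-connected. If every shared node had $r_k\ge d+1$, Proposition III.2 would give
$$
\operatorname{ov}(\mathcal X)=\sum_{k\text{ shared}}(r_k-1)\ \ge\ \frac d{d+1}\sum_{k\text{ shared}}r_k\ \ge\ dm .
$$
This contradicts Proposition VII.5, so such a node $\ell$ exists.

Let $\mathcal Y$ be any coarsening of $\mathcal X$, with $n$ sets. It is a coarsening of the patches, so it satisfies (2). Node $\ell$ lies in at most $\min(n,d)$ of its sets. Therefore
$$
\operatorname{ov}(\mathcal Y-\ell)\ \ge\ \operatorname{ov}(\mathcal Y)-\big(\min(n,d)-1\big)\ \ge\ \big(d-\tfrac12\big)(n-1).
$$
Every coarsening of $\mathcal X-\ell$ has the form $\mathcal Y-\ell$. By Proposition VII.3, $\mathcal X-\ell$ has only trivial motions. Since $\ell$ is shared, Proposition VII.6 shows that two of the $T_i$ coincide. This contradiction proves Theorem III.3. ∎
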